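# A Short Proof of the Quality Guarantees for Graph Summarization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of summarizing a weighted graph by k supernodes and the edge densities between them. Riondato, García-Soriano, and Bonchi showed that a summary whose ℓ₁- or ℓ₂-reconstruction error is within a constant factor of the optimum can be found in time Õ(m + nk). Their proof reduces the problem to clustering and then calls on three external algorithms. We give a *short, self-contained proof* of this guarantee. It consists of three elementary lemmas and tracks one quantity, the average dissimilarity of two vertices in the same supernode. The main simplification is an analysis of sampled local search in which one application of the Cauchy–Schwarz inequality replaces the usual classification of clusters and the accompanying sampling lemma. The loss in the reduction to k-median also drops from 8 to 4.**

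## I. Introduction

A graph that is too large to work with can be replaced by a *summary*: the vertices are divided into $k$ groups, and only the edge density between each pair of groups is kept. The *reconstruction error* measures how far these densities are from the true edge weights.

Riondato, García-Soriano, and Bonchi [1], building on the model of LeFevre and Terzi [2], gave the first approximation guarantees for this problem. They show that an optimal clustering of the rows of the adjacency matrix yields a 4-approximation for the $\ell_2$ error and an 8-approximation for the $\ell_1$ error [1, Thms. 1 and 2]. Their main result is a constant-factor approximation in time $\widetilde O(m+nk)$ for graphs with $n$ vertices and $m$ edges [1, Thm. 3]. The reduction takes six lemmas on medians and projections. The algorithm relies on stable sketches [3], bicriteria sampling [4], and the online median algorithm [5]. The last two must be run on distance estimates that may violate the triangle inequality.

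Other results offer a shorter route. The reduction is close to earlier work on co-clustering [6], [7], [8]. For $k$-means, the two clustering stages can be replaced by the sampled local search of Lattanzi and Sohler [9]. That algorithm is simple, and the difficulty moves to its analysis. The proofs we know [9], [10], [11] divide the optimal clusters into good and bad ones, show that the good ones carry a constant share of the cost, and show separately that a sample from a good cluster is likely to fall near its centroid.

In this paper we use the same local search step, but our analysis needs *none of these three stages*. We also handle both norms through a single Euclidean sketch, so the triangle inequality holds exactly. The resulting algorithm differs from the one in [1] and meets the same guarantee for arbitrary real weights. No clustering or sketching theorem is assumed. We use only the inequalities of Jensen, Minkowski, Cauchy–Schwarz, and Markov, and basic properties of Gaussian variables.

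## II. Problem definition

Let $G=(V,E)$ be an undirected graph with $V=[n]$ and $|E|=m$, possibly with self-loops and real weights. Its symmetric adjacency matrix $A$ has rows $a_1,\dots,a_n$. Fix $1\le k\le n$. A *$k$-partition* $\mathcal P=\{S_1,\dots,S_k\}$ divides $V$ into $k$ nonempty *supernodes*, and $s(v)$ denotes the supernode containing $v$. The *$k$-summary* induced by $\mathcal P$ stores the average of $A$ over each block $S_i\times S_j$. Its *lifted matrix* and its *$\ell_p$-reconstruction error* are

$$A^\uparrow(u,v)=\frac{1}{|s(u)||s(v)|}\sum_{u'\in s(u),\,v'\in s(v)}A(u',v'),\qquad \mathsf{err}_p(\mathcal P)=\|A-A^\uparrow\|_p,$$

where the norm is entrywise.

*Problem 1 (Graph Summarization):* Given $G$, $k$, and $p\ge1$, find a $k$-partition $\mathcal P^*$ minimizing $\mathsf{err}_p$.

The *continuous $\ell_p^p$ clustering cost* of $\mathcal P$ is

$$\mathsf{cost}_p(\mathcal P)=\sum_{i=1}^k\ \min_{c\in\mathbb R^n}\sum_{v\in S_i}\|a_v-c\|_p^p .$$

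This is the $k$-median objective for $p=1$ and the $k$-means objective for $p=2$. In running times, real arithmetic and the drawing of a uniform or Gaussian variable have unit cost.

## III. Summarization by clustering

We first show that any good clustering of the rows is a good summary. With $\alpha=1$ and $p\in\{1,2\}$, the next result gives Theorems 1 and 2 of [1], with 4 in place of 8 in the latter.

*Theorem 1:* Let $p\ge1$. If the $k$-partition $\mathcal P$ minimizes $\mathsf{cost}_p$ up to a factor $\alpha$, then

$$\mathsf{err}_p(\mathcal P)\le 4\alpha^{1/p}\cdot\mathsf{err}_p(\mathcal P^*).$$

**Random pairs.** A *random pair* of $\mathcal P$ is obtained by drawing $u$ uniformly from $V$ and then $u'$ uniformly from $s(u)$. Each ordered pair within a supernode $S$ has probability $1/(n|S|)$, so $u'$ is also uniform on $V$. Define the *spread* of $\mathcal P$ as

$$\mathsf{spr}_p(\mathcal P)=n\,\mathbb E\|a_u-a_{u'}\|_p^p .$$

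*Lemma 1:* For every partition $\mathcal P$ and every $p\ge1$,

$$\mathsf{cost}_p(\mathcal P)\le\mathsf{err}_p(\mathcal P)^p\le 2^p\,\mathsf{spr}_p(\mathcal P)\le 4^p\,\mathsf{cost}_p(\mathcal P).$$

*Proof:* The vertices of a supernode all have the same row in $A^\uparrow$. Using that row as their center gives the first inequality.

For the second, take independent random pairs $(u,u')$ and $(v,v')$, and consider the norm $N(X)=(n^2\,\mathbb E|X|^p)^{1/p}$. Since $A^\uparrow(u,v)=\mathbb E[A(u',v')\mid u,v]$, the inequalities of Jensen and Minkowski give

$$\begin{aligned}\mathsf{err}_p(\mathcal P)&\le N\big(A(u,v)-A(u',v')\big)\\&\le N\big(A(u,v)-A(u',v)\big)+N\big(A(u',v)-A(u',v')\big).\end{aligned}$$

In each of the last two terms, one index moves along a random pair, while the other is uniform and independent of that pair. As $A$ is symmetric, both terms equal $\mathsf{spr}_p(\mathcal P)^{1/p}$.

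For the third, let $c$ be an optimal center of $s(u)=s(u')$, and take expectations in

$$\|a_u-a_{u'}\|_p^p\le2^{p-1}\big(\|a_u-c\|_p^p+\|a_{u'}-c\|_p^p\big).\qquad ∎$$

*Proof of Thm. 1:* By Lemma 1,

$$\mathsf{err}_p(\mathcal P)^p\le4^p\,\mathsf{cost}_p(\mathcal P)\le4^p\alpha\,\mathsf{cost}_p(\mathcal P^*)\le4^p\alpha\,\mathsf{err}_p(\mathcal P^*)^p.\qquad ∎$$

Treating one index at a time is the idea behind the co-clustering bounds of [6], [7], [8], which for $p=2$ give the better constant $\sqrt2$. For $p=1$ those bounds concern block medians. Random pairs let us work with block averages directly.

## IV. A fast algorithm for summarization

By Lemma 1, it remains to find a partition of small spread quickly. We map the rows to a Euclidean space of logarithmic dimension, choose $k$ centers crudely, and improve them by random swaps. For constant $\eta$, or even $\eta=1/n$, the following is the guarantee of [1, Thm. 3].

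*Theorem 2:* Let $p\in\{1,2\}$, $\eta\in(0,1)$, and $\lambda=\ln(2n^2/\eta)$. Algorithm 1 runs in time $O(m\lambda+nk\lambda^2)$. With probability at least $1-\eta$, it returns a $k$-summary whose $\ell_p$-reconstruction error is at most $4\cdot1600^{1/p}\cdot\mathsf{err}_p(\mathcal P^*)$.

The proof needs one lemma for the sketch and one for the swaps.

**One sketch for both norms.** The square root of the $\ell_1$ distance is Euclidean, a fact that goes back to Schoenberg [12] and is of the kind used for clustering in [8]. We combine it with the Gaussian proof of the Johnson–Lindenstrauss lemma [13], [14]. For $p=1$ this amounts to summing random walks, a device also used in nearest neighbor search [15].

*Lemma 2:* For $p\in\{1,2\}$ and $q=\lceil11\lambda\rceil$, one can compute in time $O((m+n)\lambda)$ points $y_1,\dots,y_n\in\mathbb R^q$ such that, with probability at least $1-\eta/2$,

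$$\tfrac12\|a_u-a_v\|_p^p\le\|y_u-y_v\|_2^2\le2\|a_u-a_v\|_p^p\quad\text{for all }u,v\in V.\tag{1}$$

*Proof:* Independently for each column $j$, draw a random function $W_j$, defined on $0$ and on the entries of that column, such that

$$W_j(0)=0,\qquad W_j(t)-W_j(t')\sim\mathcal N(0,|t-t'|^p).$$

For $p=2$, let $W_j(t)$ be $t$ times a single standard Gaussian. For $p=1$, sort the values, including $0$, and give $W_j$ an independent centered Gaussian increment across each gap, with variance equal to the length of the gap.

Set $z_v=\sum_jW_j(A(v,j))$. Then $z_u-z_v\sim\mathcal N(0,\|a_u-a_v\|_p^p)$. Zero entries contribute nothing, so after one initial sort all the $z_v$ take $O(m+n)$ time. Repeat the construction $q$ times independently, and let $y_v$ list the $q$ values of $z_v/\sqrt q$.

Now $\|y_u-y_v\|_2^2$ is distributed as $\|a_u-a_v\|_p^p\,Z/q$, where $Z$ is a sum of $q$ independent squared standard Gaussians. We have $\mathbb Ee^{\theta Z}=(1-2\theta)^{-q/2}$ for $\theta<1/2$. Markov's inequality with $\theta=1/4$ and $\theta=-1/2$ gives

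$$\Pr\big[Z/q\notin[\tfrac12,2]\big]\le(2/e)^{q/2}+(\sqrt e/2)^{q/2}\le2e^{-q/11}\le\eta/n^2 .$$

A union bound over fewer than $n^2/2$ pairs finishes the proof. ∎

**Progress by random swaps.** Write $\delta(u,v)=\|y_u-y_v\|_2$. The spread of a partition in the sketch is

$$\sigma(\mathcal P)=n\,\mathbb E\,\delta(u,u')^2=\sum_{i=1}^k\frac1{|S_i|}\sum_{u,v\in S_i}\delta(u,v)^2 .$$

For a set $C\subseteq V$ of *centers*, let $d_v=\min_{c\in C}\delta(v,c)$ and $\phi(C)=\sum_vd_v^2$. Each vertex is *served* by one nearest center, with every center serving itself.

A *swap step* [9] draws a vertex $x$ with probability $d_x^2/\phi(C)$ and adds it to $C$. It then deletes the center whose removal increases $\phi$ the least. Since $x$ itself may be deleted, a step never increases $\phi$. If $\phi(C)=0$, the step does nothing.

*Lemma 3:* Let $|C|=k$, and suppose that $\phi(C)>100\,\sigma(\mathcal P)$ for some $k$-partition $\mathcal P=\{S_1,\dots,S_k\}$. Then a swap step decreases $\phi$ by at least $\phi(C)/(8k)$ in expectation.

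The choice of deleted centers in the proof, and the bound on what their deletion costs, adapt the classical analysis of local search [16], [17], [18]. The simplification lies in the function $g$. It bounds from below both the gain from drawing a vertex and, after scaling, the probability of drawing it. The expected gain is therefore at least a sum of squares.

*Proof:* Write $\phi=\phi(C)$ and $\sigma=\sigma(\mathcal P)$.

*Which center to delete.* Let $c_i\in C$ minimize $\sum_{v\in S_i}\delta(v,c_i)^2$, and for $v\in S_i$ put $h_v=\delta(v,c_i)^2-d_v^2\ge0$. For each $u\in S_i$, comparing $c_i$ with the center serving $u$ gives

$$\sum_{v\in S_i}\delta(v,c_i)^2\le\sum_{v\in S_i}\big(\delta(v,u)+d_u\big)^2.$$

Average over $u\in S_i$, sum over $i$, and apply Minkowski's inequality:

$$\phi+\sum_vh_v\le n\,\mathbb E\big(\delta(u,u')+d_u\big)^2\le\big(\sqrt\sigma+\sqrt\phi\big)^2\le1.21\,\phi .$$

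Next choose centers $r_i\in C\setminus\{c_j:j\ne i\}$ so that none is chosen more than twice, as follows. If $c_i$ occurs only once in the list $c_1,\dots,c_k$, take $r_i=c_i$. If $t$ indices remain, they account for at most $t/2$ distinct centers of the list. Hence at least $t/2$ centers are absent from the list, and each can take two of these indices.

Let $L_i$ be the sum of $h_v$ over the vertices served by $r_i$. Then

$$\sum_iL_i\le2\sum_vh_v\le0.42\,\phi.\tag{2}$$

*The expected gain.* For $x\in S_i$, define

$$g(x)=\max\Big\{0,\ \sum_{v\in S_i}\big(d_v^2-2\delta(v,x)^2\big)-L_i\Big\}.$$

Suppose that $x\in S_i$ is drawn. One option is to delete $r_i$, send all of $S_i$ to $x$, and send every other vertex served by $r_i$ to the center $c_j$ of its own supernode $S_j$. That center survives because $j\neq i$. This option decreases $\phi$ by at least $\sum_{v\in S_i}(d_v^2-\delta(v,x)^2)-L_i$. The actual decrease is also nonnegative, so it is at least $g(x)$.

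On the other hand, $d_v^2\le2\delta(v,x)^2+2d_x^2$ by the triangle inequality, much as in the analysis of $k$-means++ [19]. Thus $g(x)\le2|s(x)|\,d_x^2$ for every $x$. The expected decrease is therefore at least

$$\sum_x\frac{d_x^2}{\phi}\,g(x)\ \ge\ \frac1{2\phi}\sum_x\frac{g(x)^2}{|s(x)|}\ \ge\ \frac1{2k\phi}\Big(\sum_x\frac{g(x)}{|s(x)|}\Big)^2,$$

by Cauchy–Schwarz and $\sum_x1/|s(x)|=k$. Finally, the definition of $g$ and (2) give

$$\sum_x\frac{g(x)}{|s(x)|}\ge\phi-2\sigma-\sum_iL_i\ge(1-0.02-0.42)\,\phi\ge\frac\phi2.\qquad ∎$$

**The algorithm.** Since $\phi$ falls geometrically, any starting point within a polynomial factor of the optimum will do. We use the farthest-first rule of Gonzalez [20].

---

**Algorithm 1:** Summarization by random swaps

**Input:** $G$, $k$, $p\in\{1,2\}$, $\eta\in(0,1)$
**Output:** A $k$-summary of $G$

1. Compute the points $y_1,\dots,y_n$ of Lemma 2.
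2. Start with $C=\{1\}$. While $|C|<k$, add a vertex $v\notin C$ with the largest $d_v$.
3. Perform $T=\lceil8k\lambda\rceil$ swap steps.
4. Let $\widehat{\mathcal P}$ group the vertices by the center serving them. Return $\widehat{\mathcal P}$ and its densities.

---

*Proof of Thm. 2:* Fix the sketch and put $\sigma^*=\sigma(\mathcal P^*)$. Let $\phi_t$ be the value of $\phi$ after $t$ swap steps.

Let $\rho=\max_vd_v$ at the end of line 2. If $\rho>0$, the $k$ centers and a farthest vertex are at pairwise distances at least $\rho$. Two of them share a supernode of $\mathcal P^*$, so $\sigma^*\ge\rho^2/n$. In all cases, then, $\phi_0\le n\rho^2\le n^2\sigma^*$.

Let $Y_t=\phi_t$ if $\phi_t>100\sigma^*$, and $Y_t=0$ otherwise. Since $\phi_t$ never increases, Lemma 3 gives $\mathbb EY_{t+1}\le(1-\frac1{8k})\,\mathbb EY_t$. Hence

$$\mathbb EY_T\le e^{-\lambda}n^2\sigma^*=\eta\sigma^*/2.$$

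By Markov's inequality, $\phi_T\le100\sigma^*$ with probability at least $1-\eta/2$. (If $\sigma^*=0$, then already $\phi_0=0$.) So this bound and (1) hold together with probability at least $1-\eta$. Assume that they do.

Every center serves itself, so $\widehat{\mathcal P}$ has exactly $k$ supernodes. Two vertices $u,u'$ in the same one satisfy $\delta(u,u')^2\le2d_u^2+2d_{u'}^2$, whence $\sigma(\widehat{\mathcal P})\le4\phi_T\le400\sigma^*$. Applying (1) twice,

$$\mathsf{spr}_p(\widehat{\mathcal P})\le2\sigma(\widehat{\mathcal P})\le800\,\sigma^*\le1600\,\mathsf{spr}_p(\mathcal P^*).$$

Lemma 1, applied to both partitions, now gives

$$\mathsf{err}_p(\widehat{\mathcal P})^p\le1600\cdot2^p\,\mathsf{spr}_p(\mathcal P^*)\le1600\cdot4^p\,\mathsf{err}_p(\mathcal P^*)^p .$$

For the running time, let each vertex keep its distances to the current centers in a balanced search tree, as in [10]. Inserting or deleting a center costs $O(n(q+\log k))=O(n\lambda)$, and so does drawing $x$ or finding a farthest vertex. Deleting a center $c$ raises $\phi$ by the sum, over the vertices served by $c$, of the difference between their two smallest squared distances to centers. One pass over $V$ computes these sums for all $c$, again in time $O(n\lambda)$. Lines 2 and 3 thus take $O(nk\lambda^2)$ time. Line 1 takes $O((m+n)\lambda)$, and the densities take $O(m+n+k^2)$. ∎

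## V. Conclusions

The guarantees of [1] follow from three facts: the reconstruction error is comparable to the spread, a Gaussian sketch preserves the spread for both norms, and random swaps make geometric progress while the cost of the centers is far above the optimal spread. We have favored brevity over constants. The longer analyses of the swap step give a much better $k$-means ratio [11] or need fewer steps [10], but neither refinement is required for a constant-factor summary in time $\widetilde O(m+nk)$.
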